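# PAC Learning Can Use Exponentially Less Space than Mistake-Bounded Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A mistake-bounded learner can be converted into a PAC learner with almost no extra space [KLPV87; GP23]. We show that the converse fails by an exponential margin, without any complexity assumption, for the class of disjunctions of $k$ out of $n$ variables.

This class can be PAC-learned to constant error in polynomial time with $O(k\log n)$ bits. We prove that an online learner with $s$ bits makes $\Omega(n/s)^{k/4}$ expected mistakes when $k\ge\log n$. The bound holds for randomized, improper, computationally unbounded learners, on a sequence fixed in advance. For deterministic learners the optimal mistake bound is $\Theta(n/s)^k$. In particular, the near-linear memory of Winnow is necessary.

We also find the worst-case cost of the converse. A PAC learner for a finite class $\mathcal C$ with $S$ bits and $m$ samples yields a learner with $\log|\mathcal C|$ mistakes and $O(mS\log^2|\mathcal C|)$ bits. This is optimal up to factors polynomial in $\log|\mathcal C|$.

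## 1 Introduction

A PAC learner [Val84] sees independent examples from an unknown distribution and must find a hypothesis of small error. A mistake-bounded learner [Lit87] predicts the labels of an arbitrary sequence, and its number of errors must stay bounded however long the sequence runs. If memory and time are free, every finite class $\mathcal C$ is easy in both models: $O(\log|\mathcal C|)$ samples give constant error, and $\log|\mathcal C|$ mistakes suffice.

When memory is limited, one implication is well understood. The LongSurvivor reduction [KLPV87] turns a learner with $M$ mistakes into a PAC learner at the cost of one counter. Gretta and Price [GP23] showed that it needs only $O(M/\varepsilon)$ samples for failure probability $M^{-O(1)}$, matching Littlestone's more memory-intensive reduction [Lit89]. So one way to design a small-space PAC learner is to design a small-space online learner.

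Does this approach lose anything? For running time, Blum [Blu94] showed that it does, using a class built from one-way functions. For space, the standard hard classes, such as parities [Raz16], are already hard on independent examples, so they do not distinguish the models.

**Our Results.** We show that the loss can be exponential. Let $\mathrm{OR}_{n,k}$ be the class of monotone disjunctions of $k$ out of $n$ Boolean variables. Winnow [Lit87] learns this class with $O(k\log n)$ mistakes, but keeps a weight for each of the $n$ variables. A PAC learner needs far less space, as a streaming version of Haussler's greedy method [Hau88] shows.

**Theorem 1.1.** *Algorithm 1 $(\varepsilon,\delta)$-PAC-learns $\mathrm{OR}_{n,k}$ in polynomial time, using $O(k\log n\log\frac1\varepsilon+\log\log\frac1\delta)$ bits and $O(\frac{nk}{\varepsilon}\log^2\frac1\varepsilon\log\frac{n}{\varepsilon\delta})$ samples.*

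**Algorithm 1** ThresholdGreedy

```
procedure ThresholdGreedy(ε, δ)
    W ← ∅;  J ← ⌈log(2/ε)⌉;  m0 ← ⌈128 (kJ/ε) ln(2nJ/δ)⌉
    for j in 1, ..., J do
        for i in 1, ..., n do
            read m0 fresh examples (x, y), and let c count those
                with y = 1, x_i = 1, and x zero on all of W
            if c ≥ (3/4) m0 2^(-j)/k and none had y = 0, x_i = 1 then
                W ← W ∪ {i}
            if |W| > 4kJ then abort
    return the disjunction of W
```

Our main result is that no online learner comes close.

**Theorem 1.2.** *Let $s\ge 2k$. For every randomized online learner with $s$ bits of memory, there is a fixed sequence labeled by a member of $\mathrm{OR}_{n,k}$ on which its expected number of mistakes is at least*
$$\frac{1}{28\sqrt s}\left(\frac{n}{2^{11}s}\right)^{k/4}-1 .$$

For example, take $k=\lceil\log^2 n\rceil$ and constant $\varepsilon,\delta$. PAC learning takes $O(\log^3 n)$ bits and $\tilde O(n)$ samples, while any polynomial mistake bound takes $\Omega(n)$ bits. With $n^{0.99}$ bits, an online learner makes $n^{\Omega(k)}$ mistakes, which is only polynomially better than trying every disjunction. The lower bound passes to all larger classes, including sparse halfspaces, short decision lists and $k$-term DNF.

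For deterministic learners we get the exact exponent.

**Theorem 1.3.** *Let $2k\lceil\log n\rceil\le s\le n$. The optimal mistake bound $M$ of a deterministic $s$-bit learner for $\mathrm{OR}_{n,k}$ satisfies*
$$\left(\frac{n}{4s+2}\right)^k-1\;\le\; M\;\le\; s\left(\frac{22n}{s}\right)^k .$$

For $k\ge\log n$, the factors $s$ and $\sqrt s$ only change the constants in the bases. Theorem 1.3 is then tight up to the constant in the base, and Theorem 1.2 is tight up to that constant and the factor 4 in the exponent.

| Algorithm or bound | Model | Bits | Samples or mistakes |
|---|---|---|---|
| Winnow [Lit87] | online | $O(n\log\log n)$ | $O(k\log n)$ |
| Enumeration | online | $O(k\log n)$ | $\binom nk$ |
| Winnow with LongSurvivor [GP23] | PAC | $O(n\log\log n)$ | $O(k\log n)$ |
| Theorem 1.1 | PAC | $O(k\log n)$ | $O(nk\log n)$ |
| Theorem 1.2 | online, randomized | $s$ | at least $\Omega(n/s)^{k/4}$ |
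| Theorem 1.3 | online, deterministic | $s$ | $\Theta(n/s)^k$ |

Table 1: Learning $\mathrm{OR}_{n,k}$ for $k\ge\log n$ and constant $\varepsilon,\delta$.

In these lower bounds, one example is too long to store. If examples and concepts have $b$-bit descriptions, the gap can be at most quadratic, because the halving algorithm can store its mistakes in $O(b^2)$ bits. A nearly quadratic gap does occur.

**Theorem 1.4.** *Let $k\le n/2$, let $16w$ divide $n$, and restrict the instances to Hamming weight $w$. Every deterministic learner for $\mathrm{OR}_{n,k}$ with $s<n/16$ bits makes at least $e^{kw/(2n)}-1$ mistakes on some sequence.*

Take $w=k$ and $n=\Theta(k^{2-\zeta})$ for a constant $\zeta\in(0,1)$. Examples, concepts and the PAC learner all fit in $\tilde O(k)$ bits. A deterministic online learner needs $\Omega(k^{2-\zeta})$ bits or $\exp(\Omega(k^\zeta))$ mistakes.

Finally, a converse reduction does exist if we pay for the PAC learner's samples as well as its space.

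**Theorem 1.5.** *If a finite class $\mathcal C$ has a $(\frac14,\frac13)$-PAC learner with $m\ge1$ samples and $S\ge1$ bits, then it has a deterministic online learner with $\log|\mathcal C|$ mistakes and $O(mS\log^2|\mathcal C|)$ bits.*

For $k=\lceil\log^2n\rceil$, Theorem 1.1 has $mS=n\cdot(\log|\mathcal C|)^{O(1)}$. By Theorem 1.2, the factor $mS$ is therefore necessary up to powers of $\log|\mathcal C|$, even if we allow randomization and $\mathrm{poly}(m)$ mistakes.

### 1.1 Related Work

Space-bounded learning was studied early on by Floyd [Flo89], among others. More recent memory–sample lower bounds [Sha14; Raz16; KRT17; GRT18; BBS22] use independent examples. Such bounds also apply to PAC learners, so they cannot give our separation. Gonen, Lovett and Moshkovitz [GLM20] relate bounded-memory learning under a known distribution to the statistical query dimension.

The closest work on online learning concerns prediction with expert advice [SWXZ22; PZ23; PR23; WZZ23]. Peng and Rubinstein [PR23] show that $N$ experts and horizon $T$ admit regret $\tilde O(\sqrt{NT/s})$ against an oblivious adversary, for $s\ge\mathrm{polylog}(NT)$. This matches the lower bound for independent losses [SWXZ22]. Stronger lower bounds hold against adaptive adversaries [PZ23; PR23] and for deterministic learners [WZZ23].

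With a perfect expert, however, enumeration makes at most $N$ mistakes using $\log N$ bits. Treating our $n$ variables as experts therefore cannot force more than $n$ mistakes. Treating the $\binom nk$ disjunctions as experts does not help either, since their predictions cannot be set independently. Structured sets of experts are raised as an open direction in [PR23]. The memory bounds for continual learning in [CPP22] concern a different objective, accuracy on past tasks.

Several of our tools are standard. Algorithm 1 uses decreasing thresholds, as in [BV14]. Lemma 4.1 and its use in Theorem 1.5 follow the hide-and-seek argument of Shamir [Sha14]. Lemma 5.2 is a hypercontractive inequality of Bonami's type [Bon70]. The deterministic lower bounds use counterexamples that rule out few targets, in the manner of Angluin's approximate fingerprints [Ang90].

## 2 Notation

We write $\log$ for the base-2 logarithm, taken to be at least 1 inside big-O notation, and assume $n\ge2$. Information is measured in nats. We write $\mathrm{KL}$ for relative entropy and $\mathrm{TV}$ for total variation distance. For a random variable $X$, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. For a vector $w$, $|w|_2$ is its Euclidean norm.

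An *$s$-bit online learner* has at most $2^s$ states. In each trial it receives an instance, predicts a label, receives the true label, and moves to a new state. Only the state survives between trials. The prediction and update rules are arbitrary, and are defined on all labeled instances. A *randomized* learner may use random coins in both rules, and we also let its rules depend on the trial number. It thus has a free clock. An $s$-bit PAC learner reads its samples in the same way, and outputs a hypothesis from its final state. It is an $(\varepsilon,\delta)$-PAC learner if, for every distribution and target, this hypothesis has error at most $\varepsilon$ with probability at least $1-\delta$.

We identify a disjunction with its set of variables $h\subseteq[n]$. In Sections 3, 5.1 and 5.2 we identify an instance with its set of *zeros* $Z\subseteq[n]$. The label of $Z$ is then 0 if $h\subseteq Z$, and 1 otherwise.

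## 3 Proof overview

**A negative example that cannot be remembered.** Theorems 1.2 and 1.3 use a single negative example $U$, shown repeatedly. A learner with few states cannot single out a typical $U$. Any state that predicts 0 on $U$ also predicts 0 on a $2^{-O(s)}$ fraction of all sets. Those sets have only $O(s)$ variables in common, so for nearly every target inside $U$, one of them is positive. An adversary that knows the state can thus force a mistake in every trial, while ruling out only an $O(s/n)^k$ fraction of the targets.

**Not knowing the state.** An oblivious adversary does not know which positive example will cause a mistake. It shows a long run of random positive examples instead, and then shows $U$ at an unpredictable time. A learner that is often ready to predict 0 on $U$ errs during the run. A learner that is rarely ready errs on $U$.

**Hiding the target.** The difficulty is that a run is long enough for the learner to test every disjunction without making mistakes, and so to find the target. We prevent this by making each run consistent with a large, fresh family of decoy targets. The learner can enumerate the decoys during a run, but it can carry only $s$ bits about them out of the run.

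The density of the decoys is constrained in both directions. They must be sparse enough that $U$ usually contains none, so that $U$ resembles a positive example. They must be dense enough to hide the target from a learner that remembers part of $U$. A moment inequality shows that both requirements can be met when $U$ has density about $\sqrt{s/n}$.

## 4 Analysis

This section proves the upper bounds. We start with a lemma that is also used in Section 5. It says that a short summary of a random set is insensitive to most insertions.

**Lemma 4.1.** *Let $V$ contain each element of a finite set $H$ independently with probability $p>0$. Let $Y$ be a randomized function of $V$ with at most $2^b$ values. Let $P$ be the law of $Y$, and let $P^g$ be its law when $V$ is replaced by $V\cup\{g\}$. Then*
$$\sum_{g\in H}\mathrm{KL}(P^g\|P)\le\frac bp\qquad\text{and}\qquad\sum_{g\in H}\mathrm{TV}(P^g,P)^2\le\frac b{2p}.$$

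*Proof.* Let $\xi_g$ indicate that $g\in V$. The law of $Y$ given $\xi_g=1$ is $P^g$. Since the $\xi_g$ are independent,
$$b\ge I(Y;V)\ge\sum_g I(Y;\xi_g)\ge p\sum_g\mathrm{KL}(P^g\|P).$$
Pinsker's inequality gives the second claim. □

### 4.1 Learning disjunctions

*Proof of Theorem 1.1.* Let $\gamma_j=2^{-j}/k$, so $\gamma_j\ge\varepsilon/(4k)$ for $j\le J$. Call a positive example *uncovered* if it is zero on all of $W$. The *gain* of variable $i$ is the probability of an uncovered positive example with $x_i=1$.

By Chernoff bounds and a union bound over the $nJ$ tests, with probability at least $1-\delta$ the following hold in every pass $j$:

1. A variable of the target whose current gain is at least $\gamma_j$ is added when tested.
2. Every added variable has current gain at least $\gamma_j/2$, and satisfies $\Pr[y=0,x_i=1]\le\varepsilon/(8kJ)$.

Gains never increase, so after pass $j$ every variable of the target has gain below $\gamma_j$. The uncovered mass is then at most $k\gamma_j=2^{-j}$. It follows that pass $j$ adds at most $2^{-(j-1)}/(\gamma_j/2)=4k$ variables, so the algorithm does not abort. Its error is at most
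$$2^{-J}+4kJ\cdot\frac{\varepsilon}{8kJ}\le\varepsilon.$$
It uses $nJm_0$ samples, and stores only $W$, a flag and a constant number of counters. □

*Proof of the upper bound in Theorem 1.3.* Split $[n]$ into $B=\lceil n/b\rceil$ blocks of size at most $b=\lfloor s/(2k)\rfloor$. Then $k\le B\le 8kn/s$.

The learner has one phase for each choice of $k$ blocks. A phase starts with the disjunction of all variables in the chosen blocks. On a false positive, the learner deletes the variables that equal 1 in that example. On a false negative, it starts the next phase.

Variables of the target are never deleted, so a phase whose blocks contain the target never ends. Each phase has at most $kb+1\le s$ mistakes, and there are $\binom Bk\le(8en/s)^k\le(22n/s)^k$ phases. The state takes $k\lceil\log n\rceil+kb\le s$ bits. □

### 4.2 The converse reduction

Let $d$ be the *dual VC dimension* of $\mathcal C$. This is the largest number of concepts $c_1,\dots,c_d$ for which $(c_1(x),\dots,c_d(x))$ takes all $2^d$ values.

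**Lemma 4.2.** *Under the hypothesis of Theorem 1.5, $d=O(mS)$.*

*Proof.* Pick one instance for each of the $2^d$ values, and let $\mathcal D$ be uniform on these instances. Let $i$ be uniform in $[d]$. We compare the *real* run of the PAC learner, with labels $y=c_i(x)$, to a *reference* run in which the labels are independent fair coins.

A labeled example is determined by $y$ and $V=\{j:c_j(x)=y\}$. In the reference run, $V$ is a uniform subset of $[d]$. In the real run, it is a uniform subset with $i$ added. In both runs $y$ is a fair coin independent of $V$. So Lemma 4.1, with $p=\frac12$, applies to each transition out of each state.

Work in the reference run, where the states are independent of $i$. Let $\ell_t$ be the ratio of the real to the reference probability of the $t$th transition, and put $z_t=\sqrt{\ell_t}-1$. Using $\sum_a(\sqrt{P'(a)}-\sqrt{P(a)})^2\le\mathrm{KL}(P'\|P)$, we get
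$$\sigma:=\mathbb E\sum_{t=1}^m z_t^2\le\frac{2mS}{d}.$$
Given $i$ and the past, $\ell_t$ has mean 1, so $\mathbb E[z_t\mid i,\text{past}]=-\frac12\mathbb E[z_t^2\mid i,\text{past}]$. Subtracting these conditional means from the $z_t$ leaves a martingale of variance at most $\sigma$. Hence $\mathbb E|\sum_tz_t|\le\sqrt\sigma+\sigma/2$.

Suppose $\sigma$ is below a small enough universal constant. We have $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$. So by Markov's inequality, the likelihood ratio $\prod_t(1+z_t)^2$ is at least $0.9$ with probability at least $0.9$. The joint laws of $i$ and the states in the two runs are then within total variation $0.2$.

As $\pm1$-valued functions, the $c_j$ are orthonormal under $\mathcal D$. By Bessel's inequality, any hypothesis is within error $\frac14$ of at most four of them. The output is therefore $\frac14$-close to $c_i$ with probability at most $4/d$ in the reference run. In the real run this probability is at least $\frac23$, so $d\le8$.

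Otherwise $\sigma=\Omega(1)$, which gives $d=O(mS)$. □

*Proof of Theorem 1.5.* Call two instances equivalent if every concept gives them the same label. By Sauer's lemma [Sau72], there are at most $(|\mathcal C|+1)^d$ equivalence classes.

The learner stores the class and the label of each of its mistakes. It predicts by a majority vote of the concepts consistent with this list. Each mistake removes at least half of those concepts, so the list has at most $\log|\mathcal C|$ entries. By Lemma 4.2, each entry takes $O(mS\log|\mathcal C|)$ bits. □

## 5 Lower bounds

### 5.1 Deterministic learners

*Proof of the lower bound in Theorem 1.3.* For a state $q$, let $\mathcal N_q$ be the family of sets on which $q$ predicts 0. Call $q$ *light* if $|\mathcal N_q|<2^{n-s-1}$. The families of the light states together contain fewer than $2^{n-1}$ sets. So some $U$ with $|U|\ge n/2$ lies in none of them.

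Starting from the initial state $q_0$, define states $q_t$ and sets $K_t$ as follows.

- If $U\notin\mathcal N_{q_t}$, let $q_{t+1}$ be the state reached on the example $(U,0)$, and let $K_t=\emptyset$.
- If $U\in\mathcal N_{q_t}$, then $q_t$ is not light. Group the sets $Z\in\mathcal N_{q_t}$ by the state reached on $(Z,1)$. Let $\mathcal B_t$ be a largest group, let $q_{t+1}$ be its state, and let $K_t=\bigcap_{Z\in\mathcal B_t}Z$.

In the second case $2^{n-2s-1}\le|\mathcal B_t|\le2^{n-|K_t|}$, so $|K_t|\le2s+1$. A uniformly random $k$-subset of $U$ thus lies in $K_t$ with probability at most $((4s+2)/n)^k$.

For any integer $T<(n/(4s+2))^k$, some $k$-set $h\subseteq U$ therefore lies in none of $K_0,\dots,K_{T-1}$. At step $t$, present $U$ in the first case. In the second case, present a set $Z\in\mathcal B_t$ with $h\not\subseteq Z$. With labels given by $h$, the learner follows the states $q_t$ and errs in all $T$ trials. □

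### 5.2 Randomized learners

Theorem 1.2 is vacuous for $s>n/2^{11}$, so assume $2k\le s\le n/2^{11}$. Set
$$N=\lfloor n/k\rfloor,\qquad r=s/k,\qquad\rho=\sqrt{r/N}.$$
Then $r\ge2$, $\rho^2\le2s/n<1$ and $\rho N\ge1$. Also set
$$p=\frac{(2\rho N)^{-k}}{12},\quad\theta=\frac{\rho^k2^{-s}}{12},\quad L=\Big\lceil\frac{12}\theta\Big\rceil,\quad\eta=\sqrt{12s}\Big(\frac{2^{11}s}{n}\Big)^{k/4},\quad R=\Big\lfloor\frac1{4\eta}\Big\rfloor.$$

Fix $k$ disjoint groups of $N$ variables. Let $H$ consist of the $N^k$ sets with one variable from each group. Let $\nu$ be the law of a set containing each of these $kN$ variables independently with probability $\rho$. For $F\subseteq H$, define $\nu^F$ by drawing $Z\sim\nu$, and replacing it by $\emptyset$ if it contains a member of $F$.

**The hard sequence.** Draw $h\in H$ uniformly and $U_0\sim\nu$ independently, and let $U=U_0\cup h$. The sequence has $R$ rounds. Round $t$ uses fresh randomness, as follows.

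1. Draw $V_t\subseteq H$, including each member independently with probability $p$.
2. Draw $\tau_t$ uniformly from $\{0,\dots,L-1\}$.
3. Present $\tau_t$ independent sets from $\nu^{V_t\cup\{h\}}$, each with label 1.
4. Present $U$ with label 0.

Every label agrees with $h$. We call this the *real* process.

The *reference* process is the same, except that step 3 uses $\nu^{V_t}$. Its labels need not agree with any disjunction. A mistake in it is a prediction that differs from the label shown.

In both processes, for $g\in H$,
$$\Pr[h=g,\ U=A]=\frac{\nu(A)}{(\rho N)^k}\,\mathbf 1[g\subseteq A].\tag{5.1}$$
Summing over $g$ gives
$$\Pr[U=A]\le\rho^{-k}\nu(A).\tag{5.2}$$

**Lemma 5.1.** *In the reference process, each round contains a mistake with probability at least $3/4$.*

*Proof.* Fix $t$, and condition on $V_t$ and $\tau_1,\dots,\tau_{t-1}$. This fixes the time at which the round starts, and does not change the law of $U$. Let $\mathcal P$ be the family of sets that contain no member of $V_t$.

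Let $\pi_j(q,Z)$ be the probability that the learner predicts 0 on $Z$ from state $q$, in trial $j+1$ of the round. Define
$$a_j(q)=\sum_{Z\in\mathcal P}\nu(Z)\,\pi_j(q,Z).$$
In that trial, a draw from $\nu^{V_t}$ causes a mistake with probability at least $a_j(q)$.

Imagine that step 3 continues for $L$ examples. Let $q_j$ be the state after $j$ of them, and let $E_j$ be the event that these $j$ examples cause no mistake. The events that the first mistake occurs in trial $j+1$ are disjoint, so
$$\sum_{j<L}\mathbb E\big[\mathbf 1_{E_j}\,a_j(q_j)\big]\le1.\tag{5.3}$$

Since $\tau_t$ is independent of this run, the round has no mistake with probability $\frac1L\sum_{j<L}\mathbb E[\mathbf 1_{E_j}\pi_j(q_j,U)]$. Pointwise,
$$\mathbf 1_{E_j}\pi_j(q_j,U)\le\mathbf 1[U\notin\mathcal P]+\frac{\mathbf 1_{E_j}a_j(q_j)}{\theta}+\sum_{q:\,a_j(q)<\theta}\mathbf 1[U\in\mathcal P]\,\pi_j(q,U).$$

By (5.3), the second term contributes at most $1/(\theta L)\le\frac1{12}$. By (5.2), each summand of the third term has expectation at most $\rho^{-k}a_j(q)$. So the third term contributes at most $2^s\rho^{-k}\theta=\frac1{12}$.

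For the first term, we also average over $V_t$:
$$\Pr[U\notin\mathcal P]\le p\,\mathbb E\big|\{g\in H:g\subseteq U\}\big|=p\,(1+\rho(N-1))^k\le p\,(2\rho N)^k=\tfrac1{12}.$$
The three contributions sum to at most $\frac14$. □

We next compare the two processes. Lemma 4.1 controls the effect of inserting a uniformly random member of $H$. Our target is a random member of $H$ *inside $U$*, and the learner's state depends on $U$. The following lemma handles this dependence.

**Lemma 5.2.** *For $w:H\to\mathbb R$ and $A\sim\nu$, let $X_w=\sum_{g\in H,\,g\subseteq A}w(g)$. Then $\|X_w\|_r\le(2\sqrt r)^k|w|_2$.*

*Proof.* We induct on the number of groups, keeping $N,r,\rho$ fixed. For one group, $X_w=\sum_aw(a)\xi_a$ with independent Bernoulli($\rho$) variables $\xi_a$. By Cauchy–Schwarz,
$$|\mathbb EX_w|\le\rho\sqrt N\,|w|_2=\sqrt r\,|w|_2.$$
Let $\xi'$ be an independent copy of $\xi$, and let $\sigma_a$ be independent uniform signs. Khintchine's inequality states that $\|\sum_a\sigma_av_a\|_r\le\sqrt r\,|v|_2$ for $r\ge2$. Together with Jensen's inequality and symmetry, it gives
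$$\|X_w-\mathbb EX_w\|_r\le\Big\|\sum_aw(a)(\xi_a-\xi'_a)\Big\|_r=\Big\|\sum_a\sigma_aw(a)|\xi_a-\xi'_a|\Big\|_r\le\sqrt r\,|w|_2.$$
This proves the claim for one group.

For $k$ groups, write $X_w=\sum_a\xi_aX_{w(a,\cdot)}$, where $a$ ranges over the first group. Condition on the other groups and apply the one-group bound. Then apply the triangle inequality in $L^{r/2}$ and the inductive hypothesis:
$$\|X_w\|_r^2\le4r\Big\|\sum_aX_{w(a,\cdot)}^2\Big\|_{r/2}\le4r\sum_a\|X_{w(a,\cdot)}\|_r^2\le(4r)^k|w|_2^2.\qquad\square$$

Define the *record* of a run to list, for each round, its final state and whether it contained a mistake.

**Lemma 5.3.** *The records of the real and reference processes are within total variation $R\eta\le1/4$.*

*Proof.* Condition on $\tau_1,\dots,\tau_R$, which have the same law in both processes.

Start round $t$ in state $q$, and summarize step 3 by the resulting state and one bit saying whether a mistake occurred. Let $P_{t,q}$ be the law of this summary when the examples come from $\nu^{V_t}$, averaged over $V_t$. Let $P^g_{t,q}$ be the corresponding law for $\nu^{V_t\cup\{g\}}$. Put
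$$w_{t,q}(g)=\mathrm{TV}(P^g_{t,q},P_{t,q}).$$
These functions do not depend on $U$ or $h$. The summary has $s+1$ bits, so Lemma 4.1 gives
$$|w_{t,q}|_2^2\le\frac{s+1}{2p}\le\frac sp.\tag{5.4}$$

Couple the two processes using the same $(h,U)$. Given $(h,U)$, each record is a Markov chain, because every round uses a fresh $V_t$. As long as the records agree, couple the summaries of step 3 optimally. If the summaries agree, perform step 4 identically.

Let $Q_t$ be the state of the reference process at the start of round $t$. The probability that the records first differ in round $t$ is at most $\mathbb E[w_{t,Q_t}(h)]$.

The reference process uses $h$ only through $U$, so $Q_t$ and $h$ are independent given $U$. By (5.1),
$$\mathbb E[w_{t,Q_t}(h)]\le(\rho N)^{-k}\;\mathbb E_{A\sim\nu}\Big[\max_qX_{w_{t,q}}\Big].$$
There are at most $2^s$ states, and $2^{s/r}=2^k$. So by Lemma 5.2 and (5.4),
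$$\mathbb E\Big[\max_qX_{w_{t,q}}\Big]\le\Big(\sum_q\|X_{w_{t,q}}\|_r^r\Big)^{1/r}\le(4\sqrt r)^k\sqrt{s/p}.$$
Substituting $\sqrt r=\rho\sqrt N$ and the value of $p$,
$$\mathbb E[w_{t,Q_t}(h)]\le\Big(\frac4{\sqrt N}\Big)^k\sqrt{12s}\,(2\rho N)^{k/2}=\sqrt{12s}\,(2^{10}\rho^2)^{k/4}\le\eta.$$
A union bound over the $R$ rounds finishes the proof. □

*Proof of Theorem 1.2.* By Lemmas 5.1 and 5.3, each round of the real process contains a mistake with probability at least $\frac12$. The expected number of mistakes is therefore at least
$$\frac R2\ge\frac1{8\eta}-\frac12\ge\frac1{28\sqrt s}\Big(\frac n{2^{11}s}\Big)^{k/4}-1.$$
The sequence is drawn independently of the learner, so some fixed sequence in its support attains this bound. □

The hard distribution depends only on $n$, $k$ and $s$. The theorem thus also holds for learners with a free read-only random string, by conditioning on that string. The sequences have length at most $RL=O(2^sn^k)$.

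### 5.3 Short examples

*Proof of Theorem 1.4.* Here we identify an instance with its set of $w$ *ones*. Call a state *concentrated* if there is a set $W$ with $|W|\le n/16$ such that every instance on which the state predicts 0 has at least $w/2$ elements in $W$. A concentrated state predicts 0 on a uniformly random instance with probability at most $2^w16^{-w/2}=2^{-w}$.

Draw $b=n/(16w)$ independent uniform instances $x_1,\dots,x_b$. The probability that some concentrated state predicts 0 on all of them is at most $2^{s-wb}<1$. Fix instances for which this does not happen. Let $W=\bigcup_ix_i$ and $U=[n]\setminus W$, so that $|W|\le n/16$.

If the current state predicts 1 on some $x_i$, present $(x_i,0)$. Otherwise the state is not concentrated, so it predicts 0 on some $x$ with $|x\cap U|>w/2$. In that case present $(x,1)$. The learner errs in every trial.

Let $h$ be a uniformly random $k$-subset of $U$. It agrees with all the negative examples. It disagrees with any one positive example with probability at most $(1-\frac w{2n})^k\le e^{-kw/(2n)}$. So for every integer $T<e^{kw/(2n)}$, some $h$ agrees with the first $T$ labels. □

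## 6 Conclusion

The reduction from PAC learning to mistake-bounded learning preserves space, but the two models are far from equivalent in space. Sparse disjunctions can have polylogarithmic-space PAC learners while every polynomial mistake bound requires linear space. In the worst case, the space needed online is the product of the PAC learner's space and sample size, up to powers of $\log|\mathcal C|$.

Three questions remain open. First, the optimal exponent for randomized learners lies between $k/4$ and $k$, and we do not know its value. Second, our deterministic adversaries force a mistake in every trial, but the oblivious adversary uses sequences of length exponential in $s$. The mistake-bound model permits this, and the results of [PR23] suggest that randomized learners may do better on short sequences. Third, we do not know whether Theorem 1.4 extends to randomized learners.
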